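# How Many Times Can Heterophily Hurt? Tight Bounds on the V-Shape in Balanced Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

When cross-class edges are added to a graph according to a fixed pattern, the accuracy of a graph convolutional network (GCN) has been observed to fall and then recover, tracing a V. We ask how far this behavior extends. We study undirected block models with equally likely classes, equal expected degrees and Gaussian features with orthogonal means. In the limit of large degree and weak features, the optimal accuracy can have many valleys, and the homophily $h$ that each class has in the starting graph controls them. If $h>1/2$, each class takes part in at most one valley. This fails at $h=1/2$. In general, the average class takes part in at most $1/h$ valleys, and the depths of all valleys sum to at most $(1+1/h)/2$. Both bounds are asymptotically attained as $h$ increases to the reciprocal of an integer. For $\alpha\le1/4$, the largest possible number of valleys with accuracy at most $\alpha$ is $\Theta(1+\alpha^2/h)$. It drops to $\Theta(1+\log(1/h)/\log(1/\alpha))$ if the starting pattern is positive semidefinite with distinct rows. The valleys in our examples affect every classifier, and the upper bounds are met by a one-layer GCN.

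## 1 Introduction

Ma et al. (2022) showed that GCNs (Kipf & Welling, 2017) can do well without homophily, provided that different classes have distinguishable neighborhood distributions. Their central experiment starts from a benchmark graph and adds more and more cross-class edges, drawn from fixed target distributions. Accuracy falls while the new pattern interferes with the old one, and rises once the new pattern dominates. They call the curve a V-shape, and they expect it in general for sufficiently distinguishable targets (their Section 3.3.1 and Appendix H.1). The explanations that we know of treat two classes, or classes that are all alike. In those settings there is only one way for the two patterns to cancel.

**Present work.** We determine how often the patterns can cancel. Consider four classes whose starting and target neighborhood distributions are the rows of

$$
S=\frac14\begin{pmatrix}2&1&1&0\\1&2&0&1\\1&0&2&1\\0&1&1&2\end{pmatrix},\qquad
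D=\frac18\begin{pmatrix}0&1&3&4\\1&0&4&3\\3&4&0&1\\4&3&1&0\end{pmatrix}. \tag{1}
$$

When a fraction $t$ of the edges are new, the neighborhood distributions are the rows of $(1-t)S+tD$. At $t=2/5$, rows 1 and 3 coincide, and so do rows 2 and 4. At $t=2/3$, rows 1 and 2 coincide, and so do rows 3 and 4. At every other $t$ the rows are distinct. With large degree and weak features, the best accuracy therefore goes from 100% to 50%, back to 100%, to 50% again, and back to 100%. The curve is a W, and every class is hurt twice. The starting homophily here is $1/2$, and we show that no larger value allows this.

**Our contributions.** We work in the balanced, undirected model of Section 2. Valleys refer to its large-degree, weak-feature limit.

1. If every class has homophily above $1/2$, each class obeys its own V-shaped error bound, at every degree. The overall curve can still have arbitrarily many valleys, but their depths sum to less than one (Theorem 1).
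2. If every class has homophily $h$, the average class takes part in at most $1/h$ valleys, and the total depth is at most $(1+1/h)/2$. The depth bound has a finite-degree form. Examples show that neither constant can be improved (Theorems 2 and 3).
3. We determine, up to constant factors, the largest possible number of valleys with accuracy at most $\alpha\le1/4$ (Theorem 4).

None of the valley bounds depends on the number of classes.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $e_c$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean norm.

### 2.1 Heterophilous Edge Addition

A *pattern pair* $(S,D)$ consists of two symmetric stochastic $K\times K$ matrices, where $D$ has zero diagonal and distinct rows. Thus added edges join different classes, and the targets are distinguishable. The homophily of class $c$ is $h_c=S_{cc}$. We write

$$h=\frac1K\sum_c h_c,\qquad h_*=\min_c h_c,\qquad P(t)=(1-t)S+tD,$$

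and $P_c(t)$ for row $c$ of $P(t)$. The number $h$ is the edge homophily ratio of the starting pattern.

Fix a starting degree $d>0$, a feature strength $0<\sigma\le1$ and a *time* $t\in[0,1)$. Put $d_t=d/(1-t)$, and let $n\ge Kd_t+1$. The graph $\mathcal G_t$ on $n$ nodes is generated as follows.

- The labels $y_i$ are independent and uniform in $[K]$.
- Given the labels, each pair $\{i,j\}$ is an edge independently, with probability
$$\frac{Kd}{n-1}\Big(S+\frac{t}{1-t}D\Big)_{y_iy_j}=\frac{Kd_t}{n-1}P(t)_{y_iy_j}.$$
- The features are $x_i=\sigma e_{y_i}+\xi_i$, with independent $\xi_i\sim N(0,I_K)$.

Edge probabilities increase with $t$, and $t$ is the expected share of added edges. This is Algorithm 1 of Ma et al., with independent coin flips in place of a fixed number of draws, applied to a contextual stochastic block model (Deshpande et al., 2018). The homophily ratio at time $t$ is $(1-t)h$.

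### 2.2 Graph Convolution and Valleys

A *one-layer GCN* computes the mean $\bar x_i$ of the features of the neighbors of $i$, applies an affine map, and outputs the class with the largest score. Its weights may depend on $t$, since a network is fitted separately to each graph.

**Definition 1 (Valleys).** Two classes *merge* at $t$ if their rows of $P(t)$ are equal. The equivalence classes of this relation are the *groups* at $t$. Let $A(t)$ be the number of groups divided by $K$. A *valley* is a time $t\in[0,1)$ with $A(t)<1$, and its *depth* is $1-A(t)$. Let $m_c$ be the number of times at which class $c$ merges with some other class.

Rows are affine in $t$ and distinct at $t=1$. Hence two classes merge at most once, and there are finitely many valleys. The next proposition connects $A(t)$ to classification.

**Proposition 1.** *Fix $t$.*

*(a) For every nonempty $R\subseteq[K]$ there is a one-layer GCN with the following property. If $c\in R$ and $\|P_c(t)-P_a(t)\|\ge r$ for all $a\in R\setminus\{c\}$, then its error probability on a node of class $c$ is at most $K\exp(-d\sigma^2r^2/14)$.*

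*(b) Every rule that predicts $y_i$ from $\mathcal G_t$, all features and the labels of all other nodes has accuracy at most $A(t)+\sigma/2$.*

The proof is in Appendix A. Taking one class from each group in (a) shows that $A(t)$ is the optimal accuracy in the limit $d\to\infty$ followed by $\sigma\to0$, and that one layer attains it. By (b), a valley cannot be removed by adding layers, changing the architecture or supplying more labels.

## 3 The Accuracy Curve under Edge Addition

### 3.1 When does each class have a single valley?

Let $\Delta_c(t)=\min_{a\ne c}\|P_c(t)-P_a(t)\|$ be the distinguishability of class $c$.

**Theorem 1.** *Suppose that $h_*>1/2$. Every class $c$ has a point $t_c\in[0,1]$ such that*

$$\Delta_c(t)\ \ge\ \frac{2h_*-1}{\sqrt8}\,|t-t_c|\qquad\text{for all }t\in[0,1]. \tag{2}$$

*Consequently $m_c\le1$, and the depths of all valleys sum to less than $1$. At each time $t$, a single one-layer GCN has error at most $K\exp\big(-d\sigma^2(2h_*-1)^2(t-t_c)^2/112\big)$ on every class $c$.*

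*Conversely, let $\delta_1,\dots,\delta_m>0$ have sum less than $1$. There is a pattern pair with $S=I$ that has distinct valleys of depths at least $\delta_1,\dots,\delta_m$.*

The proof is in Appendix B. Example (1) has $h_*=1/2$ and $m_c=2$ for every class, so the threshold is exact.

**Observation 1 (Homophilous start).** When $h_*>1/2$, the V-shape is a property of individual classes. Different classes can reach their valleys at different times. The overall curve can therefore split one deep valley into many shallow ones, even from a perfectly homophilous start.

### 3.2 How many valleys are possible in general?

**Theorem 2.** *Every pattern pair with $h_*>0$ satisfies*

$$\frac1K\sum_{c}h_c\,m_c\le1,\qquad\qquad \sum_{t}\big(1-A(t)\big)\le\frac{1+h}{2h_*}. \tag{3}$$

*Moreover, suppose that the rows of $D$ are at pairwise distance at least $\Delta$, that the times $t_1,\dots,t_m$ are at pairwise distance at least $g$, and that $0<\varepsilon<g\Delta/4$. Then there are one-layer GCNs for $\mathcal G_{t_1},\dots,\mathcal G_{t_m}$ whose error probabilities sum to at most*

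$$\frac{1+h}{2h_*}+\frac{3m^2\varepsilon}{g\,h_*}+mK\exp(-d\sigma^2\varepsilon^2/14). \tag{4}$$

The proof is in Appendix C. It follows a random walk on the classes that, at each valley, moves to another member of the current group. Steps taken at different times are orthogonal for the bilinear form $S$. This form may be indefinite, but its entries are nonnegative, and that limits how much the steps can accumulate.

If all classes have homophily $h$, then (3) says that the average of $m_c$ is at most $1/h$ and the total depth is at most $(1+1/h)/2$. Bound (4) shows that the depth bound also covers rows that only nearly coincide. Once the other parameters are fixed, a degree logarithmic in $K$ makes its last term small.

**Theorem 3.** *Let $k\ge1$ and $q\ge2$ be integers, and let $0<h<1/k$. There is a pattern pair with $A(0)=1$ in which every class has homophily $h$ and $m_c\ge k$, and whose valleys have total depth at least $(k+1)/2-1/q$.*

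The proof is in Appendix D. Letting $h\uparrow1/k$ and $q\to\infty$ shows that both bounds in (3) are sharp. For any other common homophily $h<1$, the examples come within $1$ of the bound on the average of $m_c$. As $q\to\infty$, they come within $1/2$ of the bound on the total depth.

**Observation 2 (Arbitrary start).** Distinguishable targets guarantee that the limiting accuracy eventually recovers. The homophily of the starting graph limits how often it can be lost before then.

## 4 How Often Can Accuracy Collapse?

Theorem 2 allows about $1/h$ valleys in which nearly all accuracy is lost. The true number is smaller. For $0<h_0<1$ and $0<\alpha\le1/4$, define

$$V(h_0,\alpha)=\sup\ \#\{t\in[0,1):A(t)\le\alpha\},$$

where the supremum is over all $K$ and all pattern pairs with $h_*\ge h_0$. Define $V^+(h_0,\alpha)$ in the same way, but require $S$ to be positive semidefinite with distinct rows. Positive semidefiniteness means that the starting pattern has no disassortative eigenvalue.

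**Theorem 4.** *With absolute implied constants,*

$$V(h_0,\alpha)=\Theta\Big(1+\frac{\alpha^2}{h_0}\Big),\qquad\qquad V^+(h_0,\alpha)=\Theta\Big(1+\frac{\log(1/h_0)}{\log(1/\alpha)}\Big).$$

The proof is in Appendix E. Each row $P_c(t)$ traces a line, and a deep valley is a time at which these lines meet in large bundles. Homophily confines many of the meetings to clusters of $O(1/h_0)$ lines, where the Szemerédi–Trotter theorem applies. In the other direction, any finite arrangement of lines in the plane can be built into a pattern pair.

Accuracy can therefore fall to order $\sqrt{h_0}$ only a bounded number of times. At a fixed level such as 25%, it can collapse on the order of $1/h_0$ times. Without negative eigenvalues in the starting pattern, that number is only logarithmic.

## 5 Related Work

Ma et al. (2022) report the V-shape empirically. Their Theorem 2, and its extension in their Appendix F, concern block models with one intra-class and one inter-class edge probability. In such a model all classes become indistinguishable together. Luan et al. (2023) compute a Bayes error curve for two classes and name its single peak the mid-homophily pitfall. Zheng et al. (2024) obtain a related worst homophily level in a multi-class model.

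The closest work is by Wang et al. (2024). They allow arbitrary multi-class patterns with orthogonal Gaussian means, and note that the homophily ratio alone does not determine performance. They show that the gain from one convolution is governed by the distance between two neighborhood distributions times the square root of the degree. Proposition 1(a) is a non-asymptotic form of that principle. Proposition 1(b) rests on the standard fact that a block model cannot separate classes with identical rows (see Abbe & Sandon, 2015). These results evaluate one pattern at a time. We know of no earlier bound on the number or total depth of failures along a path between two general patterns.

Several of our tools are classical. Lemma 1 is a quantitative form of the orthogonality of generalized eigenvectors of a symmetric matrix pencil. Counting small projections of a point set is a standard use of the theorem of Szemerédi & Trotter (1983), and the integer grid is its usual extremal example. The entropy step in Appendix E is the inequality of Han (1978).

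## 6 Conclusion

In balanced undirected block models, a starting homophily above $1/2$ in every class guarantees at most one valley per class. Below that threshold, the possible number of valleys per class grows like the reciprocal of the homophily, and no classifier avoids them. Homophily is not needed for a GCN to succeed, but it does limit how often heterophilous edges can make it fail. Appendix F lists the limitations of the analysis.

## A Proof of Proposition 1

We omit $t$ from $P_c(t)$.

**(a)** Output the class $a\in R$ that minimizes $\|\bar x_i-\sigma P_a\|$. Equivalently, maximize the affine score $\sigma\langle P_a,\bar x_i\rangle-\sigma^2\|P_a\|^2/2$. Isolated nodes are classified arbitrarily.

Condition on $y_i=c$. Every other node is independently a neighbor of $i$, with probability $d_t/(n-1)$. Given the set of neighbors, their labels are independent with law $P_c$.

The claim is trivial for $r=0$, so let $r>0$. Fix $a\in R\setminus\{c\}$, and put $\rho=\|P_a-P_c\|\in[r,\sqrt2]$ and $w=(P_a-P_c)/\rho$. Class $a$ scores at least as high as $c$ only if $\langle\bar x_i-\sigma P_c,w\rangle\ge\sigma\rho/2$.

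The entries of $w$ lie in an interval of length $\sqrt2$. By Hoeffding's lemma, each neighbor $j$ satisfies

$$\mathbb E\,e^{\lambda\langle x_j-\sigma P_c,w\rangle}\le e^{\lambda^2\sigma^2/4+\lambda^2/2}\le e^{3\lambda^2/4}.$$

Given degree $s$, the Chernoff bound for the bad event is $e^{-\beta s}$, where $\beta=\sigma^2\rho^2/12\le1/6$. This bound is also valid for $s=0$. Averaging over the binomial degree gives

$$\mathbb E\,e^{-\beta s}\le e^{-d_t(1-e^{-\beta})}\le e^{-11d\beta/12}\le e^{-d\sigma^2r^2/14}.$$

A union bound over $a$ completes the proof.

**(b)** Replace $x_i$ by an independent $N(0,I_K)$ vector. This changes the accuracy by at most the total variation distance between $N(\sigma e_c,I_K)$ and $N(0,I_K)$, which is at most $\sigma/\sqrt{2\pi}\le\sigma/2$.

After the replacement, the law of the data given $y_i=c$ depends only on the row $P_c$. Hence, within each group, the conditional probabilities of a correct prediction sum to at most one. The accuracy is at most $A(t)$. ∎

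## B Proof of Theorem 1

All our upper bounds use the following lemma. By symmetry, $P(t)(e_c-e_a)$ is the difference of rows $c$ and $a$.

**Lemma 1.** *For distinct $s,t\in[0,1]$ and all $u,v\in\mathbb R^K$,*

$$|u^\top Sv|\le\frac{\|P(s)u\|\,\|v\|+\|u\|\,\|P(t)v\|}{|t-s|},\qquad \|Du\|\le\frac{\|P(s)u\|+\|P(t)u\|}{|t-s|}.$$

*In particular, $u^\top Sv=0$ whenever $u\in\ker P(s)$ and $v\in\ker P(t)$.*

*Proof.* We have $(t-s)S=tP(s)-sP(t)$ and $(t-s)D=(1-s)P(t)-(1-t)P(s)$. Use the symmetry of $P(s)$ and the Cauchy–Schwarz inequality. ∎

**The V-shaped bound.** Fix $c$ and $s\ne t$. Let $a$ attain $\Delta_c(s)$ and let $b$ attain $\Delta_c(t)$. Put $u=e_c-e_a$ and $v=e_c-e_b$, so that

$$u^\top Sv=S_{cc}-S_{ca}-S_{cb}+S_{ab}.$$

If $a\ne b$, this is at least $h_c-(1-h_c)\ge2h_*-1$. If $a=b$, it is at least $2h_*-2(1-h_*)\ge2h_*-1$. Lemma 1 gives

$$(2h_*-1)|t-s|\le\sqrt2\,\big(\Delta_c(s)+\Delta_c(t)\big).$$

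Taking $s=t_c$ to be a minimizer of the continuous function $\Delta_c$ on $[0,1]$ proves (2).

It follows that $m_c\le1$. The groups $B$ with $|B|\ge2$, taken over all times, are therefore disjoint. The total depth is $\sum_B(|B|-1)/K<1$. The error bound is Proposition 1(a) with $R=[K]$.

**The converse.** Choose $q\ge2$ with $1-1/q>\sum_j\delta_j$. Then choose positive integers $w_j$ with $(1-1/q)\,w_j/\sum_lw_l\ge\delta_j$ for all $j$. Also choose distinct numbers $\kappa_j\in(0,1/(q-1))$.

A block of type $j$ has $2q$ classes, split into two equal halves. Within the block, $D$ equals $\kappa_j$ between distinct classes of one half, and $(1-(q-1)\kappa_j)/q$ between the halves. Let $D$ be block diagonal with $w_j$ blocks of type $j$, and let $S=I$.

The matrix $D$ is symmetric and stochastic. Its rows are distinct, because the support of row $c$ is the block of $c$ with $c$ removed. At $t_j=1/(1+\kappa_j)$ we have $1-t_j=t_j\kappa_j$, so each half of each block of type $j$ merges. The depth at $t_j$ is at least $(1-1/q)\,w_j/\sum_lw_l\ge\delta_j$. ∎

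With $q=2$ and all $\kappa_j$ close to $1$, this construction gives arbitrarily many valleys while the rows of $D$ are nearly orthogonal. Highly distinguishable targets thus do not force a single valley.

## C Proof of Theorem 2

We prove (3) and (4) together by allowing $\varepsilon=0$. For (3), let $t_1,\dots,t_m$ be all the valleys, and take any valid $g,\Delta>0$. Put $\gamma=3m^2\varepsilon/g$.

**Cells.** For each $j$, choose a maximal set $R_j$ of classes whose rows of $P(t_j)$ are pairwise more than $\varepsilon$ apart. Assign every class to a member of $R_j$ whose row is within $\varepsilon$ of its own. This partitions the classes into $|R_j|$ *cells*, each with row diameter at most $2\varepsilon$. For $\varepsilon=0$, the cells are the groups.

Two classes share a cell at no more than one of the times. Otherwise Lemma 1 would put their rows of $D$ within $4\varepsilon/g<\Delta$ of each other.

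Let $\mathcal F$ be the family of cells with at least two classes, over all $j$. For $B\in\mathcal F$, define

$$X_B=\sum_{c\in B}h_c,\qquad Y_B=\frac1{|B|-1}\sum_{c,a\in B,\ c\ne a}S_{ca}.$$

Each off-diagonal entry of $S$ occurs in at most one cell, so

$$\sum_{B\in\mathcal F}(|B|-1)Y_B\le K(1-h). \tag{5}$$

**The walk.** We claim that every subfamily $\mathcal F'\subseteq\mathcal F$ satisfies

$$\sum_{B\in\mathcal F'}(X_B-Y_B)\le K(h+\gamma). \tag{6}$$

Let $c_0$ be a uniformly random class, and define $c_1,\dots,c_m$ as follows. If the cell of $c_{j-1}$ at time $t_j$ lies in $\mathcal F'$, let $c_j$ be a uniformly random other member of that cell. Otherwise let $c_j=c_{j-1}$. Each step is doubly stochastic, so every $c_j$ is uniform.

Put $u_j=e_{c_j}-e_{c_{j-1}}$. Then $\|u_j\|\le\sqrt2$ and $\|P(t_j)u_j\|\le2\varepsilon$. For $j\ne l$, Lemma 1 gives $|u_j^\top Su_l|\le4\sqrt2\,\varepsilon/g\le6\varepsilon/g$. Since $\sum_ju_j=e_{c_m}-e_{c_0}$ and the entries of $S$ are nonnegative,

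$$\sum_ju_j^\top Su_j\ \le\ h_{c_0}+h_{c_m}-2S_{c_0c_m}+2\gamma\ \le\ h_{c_0}+h_{c_m}+2\gamma.$$

The right side has expectation $2h+2\gamma$. On the left, $u_j^\top Su_j=h_{c_{j-1}}+h_{c_j}-2S_{c_{j-1}c_j}$. Its expectation is $\frac2K\sum_B(X_B-Y_B)$, summed over the cells of $\mathcal F'$ at time $t_j$. This proves (6).

**The number of valleys.** Take $\varepsilon=0$ and $\mathcal F'=\mathcal F$. By (5) and (6),

$$\sum_ch_cm_c=\sum_{B\in\mathcal F}X_B=\sum_{B\in\mathcal F}(X_B-Y_B)+\sum_{B\in\mathcal F}Y_B\le Kh+K(1-h)=K.$$

**The total depth.** Every $B\in\mathcal F$ satisfies

$$h_*(|B|-1)\le\Big(1-\frac1{|B|}\Big)X_B\le(X_B-Y_B)_++\frac{|B|-1}{2}\,Y_B.$$

For $|B|\ge3$, the right side is at least $X_B$. For $|B|=2$, it is at least $X_B/2$, whether $Y_B\le X_B$ or $Y_B>X_B$.

Sum over $\mathcal F$, using (5), and using (6) with $\mathcal F'=\{B:X_B>Y_B\}$. This gives

$$\sum_{j=1}^m\Big(1-\frac{|R_j|}{K}\Big)=\frac1K\sum_{B\in\mathcal F}(|B|-1)\le\frac{1}{h_*}\Big(h+\gamma+\frac{1-h}{2}\Big)=\frac{1+h}{2h_*}+\frac{\gamma}{h_*}.$$

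For $\varepsilon=0$ this is the second bound in (3). For $\varepsilon>0$, Proposition 1(a) with $R=R_j$ gives error at most $1-|R_j|/K+Ke^{-d\sigma^2\varepsilon^2/14}$ at time $t_j$. Summing over $j$ proves (4). ∎

## D Proof of Theorem 3

We first turn an arrangement of lines into a pattern pair.

**Lemma 2.** *Let $\ell_1,\dots,\ell_k$ be affine functions of $t$ with distinct values at $t=0$ and distinct values at $t=1$. Let $0<h<1/k$, and let $q\ge1$ be an integer with $kq\ge2$. There is a pattern pair on the classes $\mathbb Z_3\times[k]\times[q]$, with $A(0)=1$ and all $h_c=h$, such that:*

*(i) the classes $(i,a,z)$ and $(i,b,z)$ merge whenever $\ell_a(t)=\ell_b(t)$, so $A(t)\le|\{\ell_1(t),\dots,\ell_k(t)\}|/k$;*

*(ii) at some time $t^*\in(0,1)$ at which no two lines cross, the row of $(i,a,z)$ does not depend on $z$.*

*Proof.* Choose $\kappa\in(0,1/q)$ such that $t^*=kh/(kh+\kappa)$ is not a crossing time. Put $\eta=1-kh>0$ and $\eta'=1-(q-1)\kappa>0$.

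Subtract the average of the lines from each line, and multiply all lines by a small positive constant. This preserves the crossings. We may thus assume that $\sum_a\ell_a\equiv0$, $|\ell_a(0)|<\eta/2$ and $|\ell_a(1)|<\eta'/2$.

Call $i$ the *part* of the class $(i,a,z)$. Between $(i,a,z)$ and $(i,b,z')$, set

$$S=h\,\mathbf 1[z=z'],\qquad D=\frac\kappa k\,\mathbf 1[z\ne z'].$$

Between $(i,a,z)$ and $(i+1,b,z')$, in both orders, set

$$S=\frac{\eta+\ell_a(0)-\ell_b(0)}{2kq},\qquad D=\frac{\eta'+\ell_a(1)-\ell_b(1)}{2kq}.$$

These last entries are positive. Row $(i,a,z)$ of $S$ puts mass $kh$ on part $i$ and mass $(\eta\pm\ell_a(0))/2$ on part $i\pm1$. The same row of $D$ puts mass $(q-1)\kappa$ on part $i$ and mass $(\eta'\pm\ell_a(1))/2$ on part $i\pm1$. Both matrices are therefore symmetric and stochastic, with diagonals $h$ and $0$.

The zeros of a row of $D$ determine $i$ and $z$, and its mass on part $i+1$ then determines $a$. So the rows of $D$ are distinct. If $q\ge2$, the same argument applies to $S$. If $q=1$, then $k\ge2$, and part $i$ is the only part on which the row of $S$ is constant. Again the row determines the class. Hence $A(0)=1$.

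Finally, row $(i,a,z)$ of $P(t)$ depends on $a$ only through $\ell_a(t)$, which gives (i). It depends on $z$ only through the entries within part $i$. These equal $(1-t)h$ or $t\kappa/k$, and the two values agree at $t^*$. This gives (ii). ∎

Now take $\ell_a(t)=2\theta_at-\theta_a^2$ with $\theta_a=2^{-a}$. Lines $a$ and $b$ cross at $(\theta_a+\theta_b)/2\in(0,1)$, and these $\binom k2$ times are distinct. Apply Lemma 2.

Every class merges at the $k-1$ crossings of its line and at $t^*$, so $m_c\ge k$. Each crossing has depth at least $1/k$, and $t^*$ has depth at least $1-1/q$. The total depth is at least $\binom k2/k+1-1/q=(k+1)/2-1/q$. ∎

## E Proof of Theorem 4

### E.1 Confining merges to small clusters

For a set $T$ of times, join two classes if they merge at some time in $T$. Call the connected components of this graph the *$T$-components*.

**Lemma 3.** *Let $T_1$ and $T_2$ be disjoint, and let $h_c>0$. Then the $T_1$-component or the $T_2$-component of $c$ has at most $2/h_c$ classes.*

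*Proof.* Let $a$ lie in the first component and $b$ in the second. Then $e_c-e_a$ is a sum of vectors from the spaces $\ker P(t)$ with $t\in T_1$. Likewise, $e_c-e_b$ is such a sum with $t\in T_2$. By Lemma 1, $(e_c-e_a)^\top S(e_c-e_b)=0$. Thus

$$S_{ca}+S_{cb}=h_c+S_{ab}\ge h_c.$$

Either $S_{ca}\ge h_c/2$ for every such $a$, or $S_{cb}\ge h_c/2$ for every such $b$. Row $c$ sums to one, and the claim follows. ∎

Suppose that $h_*\ge h_0$ and that $A(t)\le\alpha$ at $m\ge2$ times. Split these times into two sets, each of size at least $\lfloor m/2\rfloor$. By Lemma 3, one of the two sets, say $T$, has the following property. The union $U$ of the $T$-components of size at most $2/h_0$ contains at least $K/2$ classes.

Let $n_t(c)$ be the size of the group of $c$ at time $t$. For $t\in T$, the set $U$ is a union of groups, and

$$\text{the number of groups in }U\text{ is at most }\alpha K\le2\alpha|U|. \tag{7}$$

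It remains to bound $|T|$, since $m\le2|T|+1$.

### E.2 Upper bound on $V$

The Szemerédi–Trotter theorem states that $M$ points and $N$ lines in the real plane have $J\le C_0\big((MN)^{2/3}+M+N\big)$ incidences, where $C_0$ is an absolute constant. Suppose that every point lies on more than $r\ge1$ of the lines. Then

$$J\le C\,(N^2/r^2+N) \tag{8}$$

for an absolute constant $C$. Indeed, $M\le J/r$. If $r\ge2C_0$, this gives $J\le2C_0\big((JN/r)^{2/3}+N\big)$, which implies (8). If $r<2C_0$, use $J\le N^2$.

Take $r=1/(4\alpha)\ge1$. By (7), at each $t\in T$ the groups of size at most $r$ cover at most half of $U$. So at least $|T||U|/2$ pairs $(c,t)\in U\times T$ have $n_t(c)>r$.

Choose a vector $w$ for which the numbers $\langle P_c(1),w\rangle$ are distinct. The graphs of the functions $t\mapsto\langle P_c(t),w\rangle$ are then distinct lines. Consider a $T$-component with $N\le2/h_0$ classes. Its pairs $(c,t)$ with $n_t(c)>r$ give distinct incidences, each at a point that lies on more than $r$ of its lines. By (8), there are at most $CN(32\alpha^2/h_0+1)$ such pairs.

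Summing over the components in $U$ gives $|T|\le2C(32\alpha^2/h_0+1)$.

### E.3 Upper bound on $V^+$

Let $L=S^{1/2}$. The vectors $Le_c$ are distinct, because the rows of $S$ are. By Lemma 1, the subspaces $W_t=L\ker P(t)$ for $t\in T$ are pairwise orthogonal.

Let $c$ be uniform in one $T$-component contained in $U$. Decompose $Le_c$ into its projections $Z_t$ onto the spaces $W_t$ and an orthogonal remainder. Together these coordinates determine $c$. Write $Z_{-t}$ for all coordinates other than $Z_t$, including the remainder.

If $c$ and $a$ merge at $t$, then $Le_c-Le_a\in W_t$. So $Z_{-t}$ is a function of the group of $c$ at time $t$. With $H$ denoting entropy, this gives

$$H(Z_t\mid Z_{-t})=H(c\mid Z_{-t})\ge\mathbb E\log n_t(c).$$

By the chain rule, and because conditioning reduces entropy,

$$\sum_{t\in T}H(Z_t\mid Z_{-t})\le H(c)\le\log(2/h_0).$$

Now average over the components, so that $c$ is uniform in $U$. By (7), $\mathbb E[1/n_t(c)]\le2\alpha$. Jensen's inequality then gives $\mathbb E\log n_t(c)\ge\log(1/(2\alpha))$. Since $\alpha\le1/4$,

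$$|T|\le\frac{\log(2/h_0)}{\log(1/(2\alpha))}\le1+\frac{2\log(1/h_0)}{\log(1/\alpha)}.$$

### E.4 Lower bound on $V^+$

Let $q=\lceil1/\alpha\rceil$ and $m=1+\lfloor\log(1/h_0)/\log q\rfloor$. Choose distinct $\kappa_1,\dots,\kappa_m>0$ with $(q-1)\sum_j\kappa_j=1$. On the classes $[q]^m$, define

$$S_{ca}=\frac{q^{1-m}}{m}\sum_{j=1}^m\mathbf 1[c_j=a_j],\qquad D_{ca}=q^{1-m}\sum_{j=1}^m\kappa_j\mathbf 1[c_j\ne a_j].$$

Both matrices are symmetric and stochastic. The diagonal entry is the unique maximum in each row of $S$ and the unique zero in each row of $D$, so both have distinct rows. The matrix $S$ is a sum of Gram matrices, and $h_c=q^{1-m}\ge h_0$.

At $t_j=1/(1+m\kappa_j)$ we have $(1-t_j)/m=t_j\kappa_j$. Row $c$ then does not depend on $c_j$, so $A(t_j)\le1/q\le\alpha$. Since $q\le\alpha^{-2}$,

$$V^+\ge m\ge\max\Big\{1,\ \frac{\log(1/h_0)}{2\log(1/\alpha)}\Big\}.$$

Example (1) is this construction with $q=m=2$ and $(\kappa_1,\kappa_2)=(1/4,3/4)$.

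### E.5 Lower bound on $V$

Since $V\ge V^+\ge1$, we may assume that $\alpha^2/h_0\ge16$. Let $b$ be the largest integer with $b^2<1/h_0$, and let $Q=\lfloor\alpha b/2\rfloor$. Then $b\ge1/(2\sqrt{h_0})$ and $\alpha b/2\ge1$, so $Q\ge\alpha/(8\sqrt{h_0})$.

Fix an irrational $\theta\in(0,1/Q)$, and consider the $b^2$ lines

$$\ell_{x,y}(t)=(1-t)(x+\theta y)+t(\theta x+y),\qquad (x,y)\in[b]^2.$$

Their values are distinct at $t=0$ and at $t=1$. As $t$ goes from $0$ to $1$, the ratio of the coefficient of $y$ to that of $x$ moves continuously from $\theta$ to $1/\theta$. So it equals $p'/p$ at some time in $(0,1)$ for each coprime pair $p,p'\in[Q]$, and different pairs give different times.

At such a time, the values of the lines are a common multiple of the integers $px+p'y\in[2Qb]$. There are at most $2Qb\le\alpha b^2$ distinct values. Lemma 2, with $k=b^2$, $q=1$ and $h=h_0$, gives a pattern pair with $A(t)\le\alpha$ at all these times.

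The number of coprime pairs is at least $Q^2\big(1-\sum_{j\ge2}j^{-2}\big)\ge Q^2/3$. Hence $V\ge\alpha^2/(192h_0)$. ∎

## F Limitations

The model assumes undirected edges, equally likely classes and equal expected degrees. The benchmark graphs of Ma et al. do not satisfy all of these, so our theorems do not apply to them directly. The GCN guarantees use orthogonal class means and show that good weights exist. They do not analyze training.

Exact merges require specially related $S$ and $D$, so our examples describe the worst case. The error bound in Theorem 1 and bound (4) hold at finite degree and cover near-merges, whereas Theorem 4 concerns the limiting curve $A(t)$. Finally, Theorem 1 bounds each class's distinguishability from below by a V. It does not assert that the finite-degree accuracy is monotone on either side of $t_c$.
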